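# Distributed Parameter Estimation with Quantized Communication: The Optimal Rates of Running Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider computing the sample mean over a fixed, strongly connected directed network by a running average: a fixed weighted sum of the last $K$ messages that must be accurate at all late times. Messages take finitely many levels of a fixed uniform quantizer. For the plain running average, the known mean square error is $O(\log K/K)$. We determine what is possible when the protocol and the weights are free.

Let $\varphi$ be nondecreasing and unbounded, and let the sample mean be an irrational multiple of the quantization step. Then the running averages of one message stream can have pathwise error $O(2^{-\varphi(K)})$ if and only if $\sum_K\varphi(K)^2/K^2<\infty$. The converse covers every protocol. Sufficiency needs no knowledge of out-neighbors or of the spectrum. For a prescribed $K$, and a consistent stream that eventually uses $M$ consecutive levels, the optimal error is $\exp(-(1+o(1))\sqrt{2K\ln M})$ quantization steps as $M$ and $K/\ln M$ grow. Finally, for fixed alphabets, linear estimators on any fixed number of streams cannot have worst-case mean square error below $\exp(-K^{1/2+o(1)})$.

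## I. Introduction

A basic task of a sensor network is to make the mean of its measurements available at every node. The links carry quantized data and may be one-way. Consensus iterations with a fixed quantizer generally stall or fluctuate near the mean.

Zhu, Soh and Xie [1] showed that a simple quantizer nevertheless suffices on directed networks if the estimate is a running average. Such an estimate can be started at any time and needs no agreed schedule of shrinking quantizers. They obtained mean square error $O(\log K/K)$ from $K$ samples, and asked what other forms of running average would achieve. This paper answers that question, optimizing over the protocol as well as the average.

### A. Related work

Probabilistic quantization for consensus was studied in [2], and the compensating update used below in [3]. Temporal averaging gives mean square error $O(1/K)$ on undirected graphs [4]. The extension to directed graphs in [1] uses the eigenvector correction of [5]. Dynamic encoders converge exponentially [6], [7]. Their decoders follow a synchronized, shrinking scale, so they are not running averages and our lower bounds do not apply to them.

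Our algorithm uses noise shaping, which comes from sigma-delta conversion. Polynomial rates for constant inputs and linear decoders are given in [8]. One-bit schemes that are exponentially accurate in the oversampling ratio appear in [9], [10], and root-exponential accuracy for finite frames appears in [11]. A root-exponential upper bound for one encoder, tuned to one block length, is therefore not new. The lower bounds in [12], [13] leave room for exponential accuracy. Cascaded averages and Chebyshev windows are due to [14] and [15].

Our converses draw on two classical ideas. First, a finitely valued sequence whose past determines its future is periodic. Szegő, Helson, and Borichev, Sodin and Weiss [16] used this to exclude spectral gaps and sufficiently deep spectral zeros. Second, a power series with bounded integer coefficients cannot be too small near $1$ [17], [18].

### B. Summary of contributions

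Firstly, we characterize the pathwise rates that running averages of one stream can attain (Theorems 1 and 2). The error $\exp(-\sqrt K/\ln^pK)$ is attainable exactly when $p>1/2$, and this threshold also holds in mean square. On balanced networks with measurements in a known interval, one bit per round suffices.

Secondly, we find the leading constant in the exponent for a prescribed window length and a large alphabet (Theorem 3).

Thirdly, we show that linearly combining several streams cannot improve the exponent $1/2$ (Theorem 4).

The converses assume nothing about how messages are generated. The protocol may be nonlinear, time-varying and free of dither, and it may even know the answer. To our knowledge, the criterion, the constant and these converses are new.

Section II formulates the problem, Section III gives the algorithm, and Section IV states the results. Section V concludes. Proofs are in the appendices.

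*Notation:* Sequences start at time $0$ and are identified with power series in the delay $z$. Thus $(Wq)(t)=\sum_kw_kq(t-k)$. The norm $\|W\|$ is the sum of the absolute values of the coefficients. For matrix series we sum the induced $\infty$-norms. The mean of a function on a circle is taken with respect to normalized arc length.

## II. Problem formulation

There are $n\ge2$ nodes, with measurements $y_i$ of a parameter in i.i.d. Gaussian noise. The target is $\hat\theta=\frac1n\sum_iy_i$. We fix $\mathbf y$, and expectations refer to the randomness of the protocol.

Node $i$ hears the nodes $j\in\mathcal N_i$ and chooses weights $a_{ij}>0$ with $\sum_ja_{ij}\le1$. Put
$$(\mathbf L\mathbf x)_i=\sum_{j\in\mathcal N_i}a_{ij}(x_i-x_j),\qquad \mathbf P=\mathbf I-\alpha\mathbf L,\qquad 0<\alpha\le\tfrac12 .$$

*Assumption 1:* The graph is fixed and strongly connected.

Then $\mathbf P^t=\mathbf 1\boldsymbol\omega^T+O(\rho^t)$ for a positive probability vector $\boldsymbol\omega$ and some $\rho\in(0,1)$. The network is *balanced* if $\boldsymbol\omega=\mathbf 1/n$.

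### A. Quantization

The quantizer $\mathcal Q:\mathbb R\to\Delta\mathbb Z$ is any deterministic or random rule with $|\mathcal Q(v)-v|\le\delta\le\Delta$. The probabilistic quantizer of [1] has $\delta=\Delta$, and nearest rounding has $\delta=\Delta/2$. The errors need not be independent. A *stream* is a bounded sequence in $\Delta\mathbb Z$.

*Assumption 2:* $\hat\theta/\Delta$ is irrational.

This holds for almost every $\mathbf y$ and is used only for lower bounds. Without it, a periodic stream could represent $\hat\theta$ exactly.

### B. Averaging technique

A *window of length $K$* is a real polynomial $W$ of degree less than $K$ with $W(1)=1$. Negative weights are allowed. The plain average is $A_K=(1+z+\dots+z^{K-1})/K$. Define
$$\operatorname{err}(W,q)=\limsup_{t\to\infty}|(Wq)(t)-\hat\theta|,\qquad \operatorname{mse}(W,q)=\limsup_{t\to\infty}\mathbb E|(Wq)(t)-\hat\theta|^2 .$$
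These definitions allow any transient, but the same weights must work at all late times. If the window were tied to one known position, a binary expansion would give exponential accuracy.

A stream is *consistent* if $t^{-1}\sum_{k<t}q(k)\to\hat\theta$. A *rate* is a positive, nondecreasing, unbounded function $\varphi$ on the positive integers.

### C. Preliminaries

We use four published results.

- **Remez inequality** [19, Thm. 5.1.2]. Let $f$ be a real trigonometric polynomial of degree at most $K$. If $|f|\le1$ on a period outside a set of measure $s\le\pi/2$, then $|f|\le e^{4Ks}$ everywhere.
- **Hardy's inequality** [20]. If $f'$ is in the Hardy space $H^1$ of the disc, then $\|f\|\le|f(0)|+\pi\|f'\|_{H^1}$.
- **Multiplicity bound** [18]. A polynomial $\sum_{j\le N}c_jz^j$ with $|c_j|\le1$ and $c_0\ne0$ vanishes at $1$ to order $O(\sqrt{N(1-\ln|c_0|)})$, with an absolute constant.
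- **Siegel's lemma** [21]. Consider $r$ homogeneous linear equations in $N>r$ unknowns, with integer coefficients bounded by $M\ge1$. They have a nonzero integer solution bounded by $(NM)^{r/(N-r)}$.

The lower bounds rest on the next two lemmas.

**Lemma 1.** Let $V$ be a complex polynomial of degree at most $K$. If the mean of $\ln^+|V|$ on the unit circle is at most $R$, then
$$\max_{|z|=1}\ln|V(z)|\le\sqrt{2R(K+2R)} .$$

**Lemma 2.** Let $D=\sum_{t\ge0}d_tz^t$, where $|d_t|\le\Gamma$ and $|d_0|\ge\Gamma/\kappa>0$. Fix $\lambda>1$ and put $R=\frac{\lambda+1}{\lambda-1}\ln(8\lambda\kappa)$. For $\eta>0$, call a window $W$ *$\eta$-small* if $|(WD)(t)|\le\eta(1+t)$ for all $t\ge0$.

i) If a window of length $K$ is $\eta$-small, then $\eta\ge(2\Gamma/\lambda)e^{-\sqrt{2R(K+2R)}}$.

ii) Let $\mathcal R$ be a set of integers $r\ge12R$. If for each $r\in\mathcal R$ some window of length $K_r$ is $(2\Gamma/\lambda)e^{-2r/3}$-small, then $\sum_{r\in\mathcal R}r/K_r\le36\pi R$.

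*Proof:* See Appendix A for both lemmas.

## III. Distributed estimation algorithm via iterated running average

### A. Consensus with error feedback

Fix a series $G$ with $G(0)=1$ and $\|G\|<\infty$, and write $H=(1-z)^2G=\sum_kh_kz^k$. Given an input sequence $s_i$, node $i$ starts at $x_i(0)=s_i(0)$ and computes
$$v_i(t)=x_i(t)+\sum_{k=1}^th_ku_i(t-k),\qquad q_i(t)=\mathcal Q(v_i(t)),\qquad u_i(t)=q_i(t)-v_i(t).\tag{1}$$
It broadcasts $q_i(t)$ and updates
$$x_i(t+1)=x_i(t)+\alpha\sum_{j\in\mathcal N_i}a_{ij}[q_j(t)-q_i(t)]+s_i(t+1)-s_i(t).\tag{2}$$

Let $\mathbf T=(1-z)(\mathbf I-z\mathbf P)^{-1}$. Without quantization the trajectory would be $\mathbf T\mathbf s$. For the constant input $\mathbf y$, this is $\mathbf P^t\mathbf y$.

**Lemma 3.** For every polynomial $W$, every $t$ and every realization,
$$\|(\mathbf x-\mathbf T\mathbf s)(t)\|_\infty\le48\alpha\|G\|\delta,\qquad \|(W(\mathbf q-\mathbf T\mathbf s))(t)\|_\infty\le28\|WG\|\delta .$$

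*Proof:* See Appendix B.

Neither bound depends on the network. It remains to make $\|WG\|$ small while keeping $\|G\|$ bounded.

### B. Design of the filter

Let $E_b=(1-z)/(1-(1-b)z)$. Choose $\gamma\in(0,1]$ and positive integers $L_j$ with
$$\sum_j1/L_j\le\gamma/4,\tag{3}$$
and set
$$G=\frac{E_\gamma^3}{1-z}\prod_jE_{4/L_j}.\tag{4}$$

**Lemma 4.** The filter (4) satisfies $\|H-1\|\le1+86\gamma$, and for every $r\ge0$,
$$\|A_{L_1}\cdots A_{L_r}G\|\le22\gamma^{-1}2^{-r}.$$

*Proof:* See Appendix C.

Thus each further pass of plain averaging halves the error bound, and one filter serves any number of passes. Let $W_K$ be the longest product $A_{L_1}\cdots A_{L_r}$ of degree less than $K$.

### C. Summary of the algorithm

For unbalanced networks we use the two stages of [1]. As there, each node knows $n$ and its own index.

**Algorithm 1** (node $i$).

1. Run $n$ copies of (1)–(2). The constant input of copy $j$ is the $j$-th unit vector. Let $p_i$ be the stream that node $i$ sends in copy $i$.
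2. Set $\hat\omega_i(t)=\max\{1/(t+1),\,(W_{\lfloor t/2\rfloor+1}p_i)(t)\}$.
3. Run one more copy with $s_i(t)=y_i/(n\hat\omega_i(t))$, and call its messages $q_i$.
4. For any desired $K$, output $(W_Kq_i)(t)$.

On a balanced network, omit steps 1 and 2 and take $s_i=y_i$. Indices and $n$ are then unnecessary.

**Remark 1.** The infinite product (4) uses all past quantization errors. If only $r$ passes are wanted, the product can stop at $j=r$. The filter then has order $r+4$.

## IV. Convergence analysis and optimality

### A. The attainable rates

**Theorem 1.** Let $\varphi$ be a rate with
$$\sum_{K\ge1}\frac{\varphi(K)^2}{K^2}<\infty.\tag{5}$$
There are lengths $L_j$, depending only on $\varphi$ and $\gamma$, for which the following hold under Assumption 1.

i) In every realization of Algorithm 1 the messages are bounded, and
$$\max_i\sup_{t\ge2K}|(W_Kq_i)(t)-\hat\theta|\le C\,2^{-\varphi(K)}\qquad\text{for all }K.$$
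The constant $C$ and the message bound are deterministic. They may depend on the network and the design, and are uniform for $\mathbf y$ in bounded sets.

ii) Suppose that the network is balanced and $\mathbf y\in[\Delta/4,3\Delta/4]^n$. Use nearest rounding, $\gamma=1/400$ and $\alpha\le5\cdot10^{-7}$. Then i) holds with every message in $\{0,\Delta\}$.

*Proof:* See Appendix D.

The constants in ii) are not optimized, but they work for every $n$ and every balanced topology. The next theorem shows that (5) is necessary for any protocol.

**Theorem 2.** Let Assumption 2 hold.

i) Let $q$ be any stream and $\varphi$ any rate. If there are windows $W_K$ of length $K$ with $\operatorname{err}(W_K,q)=O(2^{-\varphi(K)})$, then (5) holds.

ii) Let $q$ be any random stream with values in a fixed finite set, and let $c>0$. There are no deterministic windows $W_K$ of length $K$ with $\operatorname{mse}(W_K,q)=O(e^{-c\sqrt{K/\ln K}})$.

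*Proof:* See Appendix E.

Hence error $O(\exp(-\sqrt K/\ln^pK))$ is attainable, pathwise or in mean square, exactly when $p>1/2$.

**Remark 2.** In [1] the states are averaged rather than the messages. Part i) also applies to the states of (2), for almost every $\mathbf y$. Here the messages may be any streams, provided that $s_i(t)$ tends to a limit $s_i^*$ depending on $\mathbf y$ only through $y_i$. Appendix E gives the argument.

### B. The sharp constant for a prescribed window length

**Theorem 3.** There are absolute constants $c_0,M_0$ with the following property. Let $M\ge M_0$, $K\ge1+2\ln M$ and $R_\pm=\ln M\pm(\ln\ln M+c_0)$.

i) There are a filter $G$ and a nonnegative window $W$ of length $K$, depending only on $K$ and $M$, such that the following holds under Assumption 1. If $G$ is used in step 3 of Algorithm 1, then in every realization each $q_i$ is consistent, is eventually confined to $M$ consecutive levels, and satisfies
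$$\operatorname{err}(W,q_i)\le c_0KM\Delta\,e^{-\sqrt{2R_-(K-1)}} .$$

ii) Under Assumption 2, every consistent stream $q$ that is eventually confined to $M$ consecutive levels satisfies, for every window $W$ of length $K$,
$$\operatorname{err}(W,q)\ge\Delta\,e^{-\sqrt{2R_+(K+2R_+)}} .$$

*Proof:* See Appendix F.

Here $M$ counts the levels of the averaged stream, not those of the first stage. As $M\to\infty$ and $K/\ln M\to\infty$, the optimal error is therefore
$$\Delta\exp\bigl(-(1+o(1))\sqrt{2K\ln M}\bigr).$$
In this regime, $K$ messages of $b$ bits yield about $1.70\sqrt{bK}$ correct bits.

### C. General linear estimators

A node could apply a different filter to each stream that it hears, in the hope that the errors cancel. It could also give up consistency. Neither changes the exponent $1/2$.

**Theorem 4.** Let $I$ be a bounded interval of positive length. For each value $\hat\theta\in I$, let $q_1,\dots,q_m$ be random streams with an arbitrary joint law, taking values in a fixed set of $M$ consecutive levels. Let $b\in\mathbb R$, and let $W_1,\dots,W_m$ be real polynomials of degree less than $K$, where $K\ge2$. Assume that $b$ and the $W_j$ do not depend on $\hat\theta$. Then for some $\hat\theta\in I$,
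$$\limsup_{t\to\infty}\mathbb E\Bigl|b+\sum_{j=1}^m(W_jq_j)(t)-\hat\theta\Bigr|^2\ge|I|^2\exp\bigl(-C\sqrt K\ln^{3/2}K\bigr),$$
where $C$ depends only on $m$ and $M$.

*Proof:* See Appendix G.

To apply this at node $i$, fix $y_i$ and vary another measurement. The estimator may then depend on $y_i$ and on the whole graph, and the protocol may depend on $K$.

## V. Conclusions and future works

Running averages of a finite-alphabet stream can converge pathwise at precisely the rates (5). Error feedback and iterated plain averages attain all of these rates on every strongly connected network. For a prescribed window and a large alphabet, Chebyshev weights attain the optimal leading constant among consistent streams.

We have not determined the constant for a small fixed alphabet, or the exact logarithmic factor for several streams. On unbalanced networks the first stage still sends $n$ messages per round, as in [1].

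## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* By rotation it suffices to bound $|V(1)|$. The function $g(x)=V(e^{ix})V(e^{-ix})$ is even, and $v=\ln^+|g|$ has integral at most $4\pi R$ over a period.

For $b>0$, the function $\Phi(w)=g(\sqrt{w^2+b^2})$ is entire, has exponential type at most $K$, and is bounded on $\mathbb R$. By the Phragmén–Lindelöf principle, $e^{iKw}\Phi(w)$ is bounded in the upper half-plane. The Poisson inequality at $w=ib$ gives
$$2\ln|V(1)|\le Kb+\frac1\pi\int_{\mathbb R}v\bigl(\sqrt{w^2+b^2}\bigr)\frac{b\,dw}{w^2+b^2}.$$

Average over $b\in(0,a)$ and substitute $(w,b)=(x\cos\psi,x\sin\psi)$. The integral of $\sin\psi$ over $\{0<\psi<\pi:\ x\sin\psi<a\}$ is at most $2\min(1,a^2/x^2)$. Therefore
$$2\ln|V(1)|\le\frac{Ka}2+\frac1{\pi a}\int_{\mathbb R}v(x)\min(1,a^2/x^2)\,dx\le\frac{Ka}2+\frac{4R}a\Bigl(1+\frac{a^2}4\Bigr).$$
The last step uses periodicity and the bound $\sum_{k\ne0}(x+2\pi k)^{-2}\le1/4$ for $|x|\le\pi$. Minimizing over $a>0$ proves the lemma. ∎

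*Lemma 2.* Put $z=(1+\lambda\zeta)/(1+\lambda)$ for $|\zeta|\le1$. Expanding both sides shows that $|1-z|^2\le\lambda(1-|z|^2)$, and hence $|1-z|^2\le2\lambda(1-|z|)$. Define
$$F(\zeta)=\frac{(1-z)^4D(z)}{8\lambda\Gamma}.$$
Since $|D(z)|\le\Gamma/(1-|z|)$, we have $|F|\le1$. Also $|F(-1/\lambda)|\ge1/(8\lambda\kappa)$. The Poisson kernel at $-1/\lambda$ is at least $(\lambda-1)/(\lambda+1)$. By subharmonicity, the nonnegative function $U=-\ln|F|$ has mean at most $R$ on the unit circle.

If $W$ is $\eta$-small, then $|W(z)D(z)|\le\eta/(1-|z|)^2$, so $|W(z)F(\zeta)|\le\lambda\eta/(2\Gamma)$. Thus the polynomial $V(\zeta)=2\Gamma W(z)/(\lambda\eta)$ satisfies
$$\ln|V|\le U\ \text{ on the unit circle},\qquad V(1)=\frac{2\Gamma}{\lambda\eta}.$$
Lemma 1 now gives i).

For ii), note that $U$ is the same for all windows. Let $m_r$ be the arc length of $\{U>r/3\}$. Then $m_r\le6\pi R/r\le\pi/2$ for $r\in\mathcal R$, and $\sum_{r\ge1}m_r\le6\pi R$. The polynomial $V$ associated with $r$ has $V(1)\ge e^{2r/3}$. The Remez inequality for $e^{-2r/3}|V|^2$ gives $2r/3\le4K_rm_r$. Hence $r/K_r\le6m_r$, and summing proves ii). ∎

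## Appendix B: Proof of Lemma 3

Equations (1)–(2) say that $\mathbf q=\mathbf x+H\mathbf u$ and $(1-z)(\mathbf x-\mathbf s)=-z(\mathbf I-\mathbf P)\mathbf q$. Solving them gives
$$\mathbf q-\mathbf T\mathbf s=\mathbf TH\mathbf u,\qquad \mathbf x-\mathbf T\mathbf s=(\mathbf T-\mathbf I)H\mathbf u .$$
It suffices to prove $\|(1-z)^2(\mathbf I-\mathbf T)\|\le48\alpha$, since then $\|(1-z)^2\mathbf T\|\le28$. We have
$$(1-z)^2(\mathbf I-\mathbf T)=z(\mathbf I-\mathbf P)+z^2(\mathbf I-\mathbf P)(\mathbf P-2\mathbf I)+\sum_{t\ge0}z^{t+3}(\mathbf I-\mathbf P)^3\mathbf P^t .$$
The first two terms contribute at most $6\alpha$.

Write $\mathbf P=(1-\alpha)\mathbf I+\alpha\mathbf S$, where $\mathbf S=\mathbf I-\mathbf L$ is stochastic. Then $\mathbf P^k=\sum_jb_j\mathbf S^j$ with binomial probabilities $b_j$. These are unimodal, so $\|(\mathbf I-\mathbf P)\mathbf P^k\|_\infty\le2\alpha\max_jb_j$. Fourier inversion gives
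$$\max_jb_j\le\frac1{2\pi}\int_{-\pi}^{\pi}e^{-\alpha kx^2/\pi^2}dx\le\min\{1,(\alpha k)^{-1/2}\}.$$
Taking $k=\lfloor t/3\rfloor$, the remaining terms contribute at most
$$24\alpha^3\sum_{k\ge0}\min\{1,(\alpha k)^{-3/2}\}\le24\alpha^3(1+3/\alpha)\le42\alpha .\qquad∎$$

## Appendix C: Proof of Lemma 4

Put $b_j=4/(\gamma L_j)$, so that $\sum b_j\le1$, and let
$$\Pi_r(\xi)=(1-\xi)^2\prod_{j>r}E_{b_j}(\xi).$$
The product converges locally uniformly in the disc, because $|E_b(\xi)-1|\le b/(1-|\xi|)$. In the disc,
$$|E_b|\le\frac2{2-b}\le\min(2,e^b),\qquad(1-\xi)^2E_b'=-bE_b^2 .$$
Hence $|\Pi_r'|\le4e+2e\sum b_j\le6e$. Cauchy–Schwarz and Parseval give $\|\Pi_r\|\le1+6e\pi/\sqrt6<22$.

The series $B=\gamma z/(1-(1-\gamma)z)$ has nonnegative coefficients with sum $1$. Composition with $B$ therefore does not increase the norm. Moreover $1-B=E_\gamma$ and $E_b(B)=E_{\gamma b}$. Thus
$$G=\frac{E_\gamma}{1-z}\,\Pi_r(B)\prod_{j\le r}E_{4/L_j}.$$
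Since $\|E_b/(1-z)\|=1/b$ and $\|(1-z)A_L\|=2/L$, we get $\|A_{L_j}E_{4/L_j}\|\le1/2$. This proves the bound on $\|A_{L_1}\cdots A_{L_r}G\|$.

Finally, $H=(1-z)f(B)$, where $f(\xi)=(1-\xi)\Pi_0(\xi)$ has constant term $1$ and norm at most $44$. For $k\ge1$ we have $\|(1-z)B^k\|\le\|(1-z)B\|=2\gamma$. Hence $\|H-1\|\le1+86\gamma$. ∎

## Appendix D: Proof of Theorem 1

For a rate $\psi$, let $K_r=\min\{K:\psi(K)\ge r\}$. The sum $\sum_{K\ge K_r}K^{-2}$ lies between $1/K_r$ and $2/K_r$. Exchanging the order of summation therefore shows that
$$\sum_K\frac{\psi(K)^2}{K^2}<\infty\iff\sum_r\frac r{K_r}<\infty.\tag{6}$$

*Choice of lengths.* Take $\psi(K)=\varphi(4K)$, which also satisfies (5). Let $\ell_j=\inf_{r\ge j}K_r/r$, so that $\sum_{j\le r}\ell_j\le K_r$. Grouping $r$ dyadically gives
$$\sum_j\frac1{\ell_j}\le\sum_j\ \sum_{i:\,2^{i+1}>j}\frac{2^{i+1}}{K_{2^i}}\le\sum_{i\ge0}\frac{4^{i+1}}{K_{2^i}}<\infty .$$
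The last sum is finite by (6) and the monotonicity of $K_r$.

Choose $j_0$ so that $L_j=\lceil\ell_{j+j_0}\rceil$ satisfies (3). For $r>j_0$, the product $A_{L_1}\cdots A_{L_{r-j_0}}$ has degree less than $K_r$. So $W_K$ has at least $\psi(K)-j_0-1$ factors, and Lemma 4 gives
$$\|W_KG\|=O(2^{-\varphi(4K)}).\tag{7}$$

*Part i).* Condition (5) and monotonicity imply $\varphi(K)=O(\sqrt K)$. Geometrically decaying terms can therefore be absorbed in the bounds below.

The window in step 2 uses only times $k\ge t/2$, at which $(\mathbf P^k)_{ii}=\omega_i+O(\rho^{t/2})$. By Lemma 3 and (7), the average in that step equals $\omega_i+O(2^{-\varphi(2t)})$. Since $\omega_i>0$, the truncation is inactive after a deterministic time. Hence $\mathbf s$ is bounded and
$$\mathbf s(t)=\mathbf s^*+O(2^{-\varphi(2t)}),\qquad s_i^*=\frac{y_i}{n\omega_i}.$$

The $k$-th coefficient of $\mathbf T$ is $O(\rho^k)$, and $\boldsymbol\omega^T\mathbf s^*=\hat\theta$. Splitting the convolution $\mathbf T(\mathbf s-\mathbf s^*)$ at $k=t/2$ gives
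$$(\mathbf T\mathbf s)(t)=\mathbf P^t\mathbf s^*+O(2^{-\varphi(t)})=\hat\theta\mathbf 1+O(2^{-\varphi(t)}).\tag{8}$$
The window $W_K$ is nonnegative, and for $t\ge2K$ it uses only times after $K$. Lemma 3, (7) and (8) give the error bound. Lemma 3 with $W=1$ bounds the messages. All these estimates are deterministic and uniform for bounded $\mathbf y$.

*Part ii).* Now $(\mathbf T\mathbf s)(t)=\mathbf P^t\mathbf y$. This satisfies (8) and lies in $[\Delta/4,3\Delta/4]^n$. Lemmas 3 and 4 give
$$|v_i(t)-(\mathbf P^t\mathbf y)_i|\le\Bigl(\frac{48\cdot22\,\alpha}\gamma+1+86\gamma\Bigr)\frac\Delta2<\frac{3\Delta}4 .$$
Thus $v_i(t)\in(-\Delta/2,3\Delta/2)$, and it rounds to $0$ or $\Delta$. ∎

## Appendix E: Proof of Theorem 2

**Lemma E.1.** Let $a$ be a finitely valued real sequence that is not eventually periodic. There is a series $D$ with $d_0\ne0$, whose coefficients are differences of values that $a$ takes infinitely often, such that for every window $W$ and every real $\vartheta$,
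$$\sup_t|(WD)(t)|\le2\limsup_t|(Wa)(t)-\vartheta| .$$

*Proof:* For each $\ell$ there are times $t_\ell,t'_\ell\ge\ell$ that are preceded by the same $\ell$ symbols and have $a(t_\ell)\ne a(t'_\ell)$. Otherwise the last $\ell$ symbols would always determine the next one, and $a$ would be eventually periodic.

Pass to a subsequence along which $a(t_\ell+k)-a(t'_\ell+k)$ is eventually a constant $d_k$, for every $k\in\mathbb Z$. Then $d_k=0$ for $k<0$, and $d_0\ne0$. Hence $(WD)(t)$ is the limit of $(Wa)(t_\ell+t)-(Wa)(t'_\ell+t)$. ∎

*Part i).* An eventually periodic stream has a mean $\mu\in\Delta\mathbb Q$, and every window then has error at least $|\mu-\hat\theta|>0$. So $q$ is not eventually periodic.

Take $D$ from Lemma E.1, and let $K_r=\min\{K:\varphi(K)\ge r\}$. The window $W_{K_r}$ is $C2^{-r}$-small. Since $\ln2>2/3$, Lemma 2 ii) applies with $\lambda=2$ to all large $r$. Thus $\sum r/K_r<\infty$, and (6) gives (5).

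*Remark 2.* The sequence $a(t)=-\alpha(\mathbf L\mathbf q(t))_i$ is finitely valued, and $x_i(t)=s_i(t)+\sum_{k<t}a(k)$. Therefore $\limsup_t|(Wa)(t)|\le2\operatorname{err}(W,x_i)$.

Suppose that these errors tend to zero and $a$ is eventually periodic. Then its partial sums are eventually periodic with mean $\hat\theta-s_i^*$. This number must be a rational combination of the numbers $\alpha a_{ij}\Delta$, which fails for almost every $\mathbf y$. So the argument for part i) applies to $a$, with $\vartheta=0$.

*Part ii).* Suppose that such windows exist. Then there are constants $C_1,C_2$ such that, for $r\ge2$, some window $W^{(r)}$ of length $K_r=\lceil C_1r^2\ln r\rceil$ has mean square error at most $C_24^{-r}$.

Extend $q$ arbitrarily to negative times. Average the laws of its first $t$ shifts, and take a weak subsequential limit. This gives a stationary two-sided process $b$ on the same alphabet, with
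$$\mathbb E|(W^{(r)}b)(0)-\hat\theta|^2\le C_24^{-r}.\tag{9}$$
By the ergodic theorem, the time mean of $b$ is the conditional expectation of $(W^{(r)}b)(0)$ given the invariant events. Letting $r\to\infty$ in (9), this mean equals $\hat\theta$ almost surely. So $(b(t))_{t\ge0}$ is almost surely not periodic.

Let $p_N$ be the least error probability in guessing a symbol of $b$ from the preceding $N$ symbols. Suppose that $\sum p_N<\infty$. By Borel–Cantelli, the guess of $b(N)$ from $b(0),\dots,b(N-1)$ is almost surely correct for all large $N$. The law of $(b(t))_{t\ge0}$ is then carried by countably many sequences. By Poincaré recurrence its atoms are periodic, which is a contradiction. Hence $p_N\ge N^{-2}$ for infinitely many $N$.

Fix such an $N$. Let $b'$ be a conditionally independent copy of $b$ given $b(-N),\dots,b(-1)$. Then $\Pr\{b(0)\ne b'(0)\}\ge p_N$. By (9), Chebyshev's inequality and a union bound, there is a constant $C_3$ such that, with probability greater than $1-N^{-2}$, both copies satisfy
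$$|(W^{(r)}b)(t)-\hat\theta|\le C_3Nr2^{-r}(1+t)\qquad\text{for all }r\ge2,\ t\ge0 .$$

Choose a realization in both events, and put $D=\sum_{t\ge0}(b(t)-b'(t))z^t$. Every $W^{(r)}$ with $K_r\le N$ is $2C_3Nr2^{-r}$-small. For large $N$, Lemma 2 ii) therefore applies to all $r$ with $100\ln N\le r\le N^{1/3}$, with $\Gamma$ and $\kappa$ determined by the alphabet. It bounds $\sum r/K_r$ over this range independently of $N$. But $r/K_r$ has order $1/(r\ln r)$, so these sums tend to infinity. ∎

## Appendix F: Proof of Theorem 3

*Part ii).* Consistency and Assumption 2 exclude eventual periodicity. Apply Lemma E.1 and Lemma 2 i), with $\Gamma=(M-1)\Delta$, $\kappa=M-1$, $\lambda=\ln M$ and any $\eta>2\operatorname{err}(W,q)$. For suitable $c_0$ and $M_0$ we have $R\le R_+$ and $\Gamma/\lambda\ge\Delta$. This gives the claim.

*Part i).* Put $N=K-1$, $R=R_->0$, $c=e^{-R/N}\in[1/2,1)$ and $\sigma=\sqrt{1-c^2}$. Define
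$$S=\sqrt{(1+z)^2-4c^2z},\qquad J=\frac{1+z+S}2,\qquad\tilde J=\frac{1+z-S}2,$$
with $S(0)=1$. The two zeros of $S^2$ are distinct and lie on the unit circle. So $S$ is analytic in the disc and continuous on its closure, and $1/S\in H^1$. Take
$$G=(1-z)^2J^{-N},\qquad W=\frac{J^N+\tilde J^N}{(1+\sigma)^N+(1-\sigma)^N}.$$
The numerator of $W$ is the trace of the $N$-th power of $\begin{pmatrix}1&\sigma\\ \sigma z&z\end{pmatrix}$. Hence $W$ is a nonnegative window of length $K$. It is the Chebyshev window of [15].

*Size of $J$.* We have $J\tilde J=c^2z$. If $|J|=|\tilde J|$, then $(1+z)^2/z\in[0,4c^2]$, which forces $|z|=1$. By continuity from $z=0$, we get $|\tilde J|<|J|$ throughout the open disc. So $J$ has no zeros, and $|J|\ge c$ on the circle. The minimum principle gives $|J|\ge c$ in the disc.

*Size of $J'$.* Differentiating $J^2-(1+z)J+c^2z=0$ gives $J'=(J-c^2)/S$. The function $z/(1-z)^2$ omits $(-\infty,-1/4]$ in the disc. Hence $(S/(1-z))^2=1+4\sigma^2z/(1-z)^2$ omits $(-\infty,0]$, and so $\operatorname{Re}(S/(1-z))>0$. It follows that
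$$|J-1|=\frac{2\sigma^2|z|}{|S+1-z|}\le\frac{2\sigma^2}{|1-z|},\qquad|J-c^2|\le\frac{4\sigma^2}{|1-z|}.$$
For $z=e^{ix}$ we have $|S|^2=4|\cos^2(x/2)-c^2|$. Substituting $v=\cos(x/2)$ gives
$$\|(1-z)^2J'\|_{H^1}\le4\sigma^2\cdot\frac2\pi\int_0^1\frac{dv}{\sqrt{|v^2-c^2|}}\le8\sigma^2.\tag{10}$$

*Number of levels.* We have $|J|^{-N}\le e^R$ and $N\sigma^2\le2R$. By (10), $\|G'\|_{H^1}\le(4+32R)e^R$. Hardy's inequality gives $\|G\|=O((1+R)e^R)$.

With the first stage as in Theorem 1, (8) and Lemma 3 confine $q_i$ eventually to at most $56\|G\|+3$ consecutive levels. This number is at most $M$ when $c_0$ is large enough.

*Consistency.* Write $G=\sum g_kz^k$. Since $G(1)=0$,
$$\|A_tG\|\le\sum_k|g_k|\,\|A_t(z^k-1)\|\le\sum_k|g_k|\min(2,2k/t)\to0 .$$
Lemma 3 and (8) then give $(A_tq_i)(t-1)\to\hat\theta$.

*Error.* Put $\beta=\tilde J/J=c^2z/J^2$. Then $|\beta|\le1$ and $|\beta'|\le1+4|J'|$. By (10) and Hardy's inequality, $\|(1-z)^2(1+\beta^N)\|=O(N)$. Hence $\|WG\|=O(N(1+\sigma)^{-N})$. Since $\cosh x\le e^{x^2/2}$,
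$$N\ln(1+\sigma)=N\operatorname{arccosh}(e^{R/N})-R\ge\sqrt{2RN}-R .$$
As $e^R\le M$, Lemma 3 and (8) complete the proof. ∎

## Appendix G: Proof of Theorem 4

By rescaling the filters and translating $I$, we may assume that $b=0$ and that messages are integers bounded by $M$. Write $Wq=\sum_jW_jq_j$.

Let $\Theta$ be the set of real $\vartheta$ that have a *witness*: a sequence $q(1),\dots,q(\tau)\in\mathbb Z^m$, with entries bounded by $M$, such that $|(Wq)(t)-\vartheta|\le\varepsilon$ for $K\le t\le\tau$. This set is a finite union of intervals.

**Claim.** There is $\Lambda=\Lambda_m(K)=\exp(O(\sqrt K\ln^{3/2}K))$, with a constant depending only on $m$ and $M$, such that $|\Theta|\le\Lambda\varepsilon$ for all $W$, all $\varepsilon>0$ and all $\tau\ge\Lambda$.

The claim implies the theorem. Take $\tau=\lceil\Lambda\rceil$ and $\varepsilon=|I|/(2\Lambda)$. Suppose that the limiting mean square error is below $\varepsilon^2/\tau$ for every $\hat\theta\in I$. A union bound over a late block of $\tau$ times then gives a witness for each $\hat\theta$. So $I\subseteq\Theta$, which contradicts $|\Theta|\le|I|/2$.

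We prove the claim by induction on $m$, starting from $\Lambda_0(K)=2K$. Put
$$N=6K,\qquad A=(3mNM)^{4m},\qquad B=mNMA,\qquad R=\ln(2KB).$$
Let $\mu=\max_j\max_{|z|=1}|W_j(z)|$, and number the streams so that the maximum occurs at $j=1$. Set
$$\eta_0=(4K^2)^{-1}e^{-2\sqrt{2R(K+2R)}}=\exp(-O(\sqrt{K\ln K})).$$
Every $\vartheta\in\Theta$ has $|\vartheta|\le mKM\mu+\varepsilon$. This proves the claim if $\mu\le2mNA\varepsilon/\eta_0$. Otherwise, scale $W$, $\vartheta$ and $\varepsilon$ so that $\mu=1$. Then $\eta:=2mNA\varepsilon<\eta_0$.

*Step 1: one stream cannot change unnoticed.* Suppose that $D$ is an integer polynomial of degree less than $2K$, with $D(0)\ne0$ and coefficients bounded by $B$. We show that the first $2K$ coefficients of $W_1D$ cannot all be bounded by $\eta$.

If they were, then on the circle $|z|=\eta^{1/(2K)}$ we would have
$$|W_1D|\le2K\eta+\eta\|W_1\|\|D\|\le4K^2B\eta,$$
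and therefore
$$\ln\frac{|W_1|}{2K\eta}\le\ln\frac{2KB}{|D|}.$$
The right side is nonnegative, and by Jensen's inequality its mean is at most $R$. Lemma 1 now bounds $W_1$ on this circle. Passing to the unit circle increases the maximum by a factor of at most $\eta^{-1/2}$, since the degree is below $K$. Thus $1\le2K\eta^{1/2}e^{\sqrt{2R(K+2R)}}$, which contradicts $\eta<\eta_0$.

*Step 2: all witnesses satisfy one integer relation.* Consider all blocks of $N$ consecutive times in all witnesses, as vectors in $\mathbb Z^{mN}$. Choose from them a basis of their span, say of size $r$. Combinations of the basis with coefficients in $\{0,\dots,A\}$ give $(A+1)^r$ distinct blocks, with entries bounded by $B$.

Let $d$ be the difference of two such combinations. Its entries are also bounded by $B$, and the values $(Wd)(t)$ for $K\le t\le N$ differ from one another by at most $\eta$. Suppose that $d$ is supported in stream $1$ at times $K+1,\dots,4K$. Then $(Wd)(K)=0$, so all these values are bounded by $\eta$. If $d\ne0$, the $2K$ entries starting at its first nonzero entry contradict Step 1.

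Each combination is therefore determined by its other $mN-N/2$ entries. Since $2B+1\le A^{1+1/(4m)}$, counting gives
$$r\le\Bigl(1+\frac1{4m}\Bigr)\Bigl(mN-\frac N2\Bigr)\le mN-\frac N4 .$$
Siegel's lemma yields a nonzero vector $Y$ of integer polynomials, with degrees less than $N$ and coefficients bounded by $A$, such that every witness satisfies $(Yq)(t)=0$ for $N\le t\le\tau$.

*Step 3: eliminate a stream.* Write $Y=(1-z)^kZ$, where $Z$ has integer coefficients and $Z(1)\ne0$. Apply the multiplicity bound to a nonzero component of $Y$, divided by $A$ and by its lowest power of $z$. This gives $k=O(\sqrt{K\ln K})$. Each division by $1-z$ takes partial sums of coefficients, so
$$\sum_j\|Z_j\|\le S:=mN^{k+1}A=\exp(O(\sqrt K\ln^{3/2}K)).$$

For a witness $q$, the sequence $(Zq)(t)$ on $N\le t\le\tau$ is a polynomial in $t$ of degree less than $k$, and is zero if $k=0$. Its values are integers bounded by $MS$. A nonconstant such polynomial takes each value fewer than $N$ times. Hence, if $\tau\ge N(2MS+2)$, the sequence is a constant integer $c$ with $|c|\le MS$.

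Choose $j$ with $Z_j(1)\ne0$, and put $\tilde W=Z_jW-W_jZ$. This vector has zero $j$-th component and degree less than $7K$. For $7K\le t\le\tau$,
$$\bigl|(\tilde Wq)(t)-\bigl(Z_j(1)\vartheta-W_j(1)c\bigr)\bigr|\le S\varepsilon .$$
Apply the induction hypothesis to $\tilde W$. Since $|Z_j(1)|\ge1$, and $c$ has at most $2MS+1$ possible values,
$$|\Theta|\le(2MS+1)\,S\,\Lambda_{m-1}(7K)\,\varepsilon$$
whenever also $\tau\ge\Lambda_{m-1}(7K)$. All these factors and thresholds have the required order, which proves the claim. ∎
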